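# Least Favorable Domains in Causal Min-max Prediction: A Complete Graphical Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression when some mechanisms of a causal DAG change across domains. Zheng et al. proved that the interventional predictor $\mathbb E[Y\mid x_S,do(x_M)]$ is min-max optimal if no stable child of $Y$ descends from a mutable child. On other graphs they select the best stable subset, which can lose an unbounded factor against the optimal predictor. We replace their condition by a strictly weaker one that can be checked in polynomial time. Under it, every finite model has a least favorable domain. The min-max predictor among all functions is then the interventional predictor reweighted by that domain's mechanisms, and convex programs compute it. The criterion is also necessary: every graph that violates it carries a model with no least favorable domain. These models may restrict the supports of the mutable mechanisms. No restriction is needed when the relevant mutable variables and their parents are inputs of the interventional predictor.

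## 1 Introduction

A predictor that will be used in unseen domains is naturally judged by its worst-case risk. The usual way to prove such a predictor optimal is to exhibit a *least favorable domain*, in which even an oracle who knows the domain can do no better. We ask which causal graphs guarantee that such a domain exists.

Causal approaches to robustness first used invariant conditional distributions [3, 4] and then interventional ones [5], which need not be min-max optimal [6]. Zheng et al. [1], in work later published as [2], split the covariates into stable ones $X_S$ and mutable ones $X_M$. Their Thm. 3.3 shows that $f_S=\mathbb E[Y\mid x_S,do(x_M)]$ is min-max optimal when no stable child of $Y$ descends from a mutable child. Otherwise, their Thm. 3.5 identifies the best of the predictors $f_{S'}=\mathbb E[Y\mid x_{S'},do(x_M)]$, $S'\subseteq S$. Recently, Kühne, Schur and Peters [7] gave sufficient conditions for the stable-blanket predictor to be worst-case optimal among all measurable predictors, together with examples where it is not.

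These results leave open what the optimum is outside their conditions. Subset selection can miss it badly, already on the three-vertex graph of [1, App. B.3].

**Example 1.** Consider $Y\to X_m\to X_s\leftarrow Y$ with $X_m$ mutable. Let $Y=0$ with probability $\delta=r^{-1/2}$, and otherwise let $Y$ be uniform on $\{\pm1/r,\dots,\pm r/r\}$. The variable $X_m$ ranges over the nonzero values of $Y$. Put $X_s=0$ if $Y=X_m$, and $X_s=Y$ otherwise.

Then $f_\emptyset=0$ has risk $\mathbb EY^2\to1/3$ as $r\to\infty$. At $x_s=0$ we have $|f_S|\le 1/(2r\delta)\to0$, so the risk of $f_S$ also tends to $1/3$ in a domain where $X_m=Y$ whenever $Y\ne0$. But predicting $x_s$ when $x_s\neq0$, and $x_m$ otherwise, has risk at most $\delta\to0$ in every domain.

We extend the graphical theorem of [1] to all graphs that satisfy a *recall criterion*, which includes this one. We identify the optimum over all predictors on these graphs, and we prove a converse.

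For convex families of distributions, least favorable distributions are classical [8], and van Ommen [9] analyzed them in one causal diagnostic model. With several mutable variables the family of domains is generally not convex, because each mechanism sees only its own parents and randomizes independently. Game theory calls this imperfect recall. Perfect recall removes the difficulty [10] and is necessary for reproducing all mixed strategies [13]. The weaker notion of sufficient recall still yields equilibria [11, 12]. In general, equilibria can fail to exist [14], and independent randomization can cost an unbounded factor [15].

Our sufficiency proof uses Kuhn's construction [10], but it covers graphs without sufficient recall. Our converse has to work with the quadratic loss, on a prescribed graph, against a predictor who sees every action.

## 2 Problem Setup & Basic Assumptions

Let $G$ be a DAG on covariates $X$ and a real response $Y$. A set $M$ of covariates is *mutable*. All other vertices, including $Y$, are *stable*. State spaces are standard Borel.

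**Assumption 2.1 (Models and Domains).** A *model* fixes a kernel $p(v\mid pa(v))$ for each stable vertex. For each mutable vertex $m$ it fixes ranges $\Gamma_m(pa(m))$, which are sections of a measurable set and share a common value $0_m$. A *domain* $e$ is any choice of kernels $\pi_m(\cdot\mid pa(m))$ concentrated on these ranges, and $P^e$ is the resulting joint law. We assume $\sup_e\mathbb E_{P^e}Y^2<\infty$.

A model is *unconstrained* if every range is the whole state space. This is the setting of [1]. A model is *finite* if all its state spaces are finite.

For measurable $f$, write $L(P,f)=\mathbb E_P(Y-f(X))^2$, and let $B(P)=\inf_fL(P,f)$ be the Bayes risk. Define
$$\overline V=\inf_f\sup_eL(P^e,f),\qquad \underline V=\sup_eB(P^e).$$
Here $\underline V$ is the worst-case risk of an oracle who is told the domain, so $\underline V\le\overline V$. A domain $e^*$ is *least favorable* if $B(P^{e^*})=\overline V$.

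**Notations.** $\mathrm{PA}(v)$ is the set of parents of $v$, and $\mathrm{Fa}(v)=\mathrm{PA}(v)\cup\{v\}$ is its *family*. For sets of vertices we take unions. Every vertex is its own ancestor and descendant. The *moral graph* of a DAG joins two vertices when they lie in a common family.

## 3 Methodology

Sec. 3.1 defines the criterion, Sec. 3.2 states the characterization, and Sec. 3.3 computes the optimal predictor.

### 3.1 Causal Framework and the Recall Criterion

Let $T$ be the union of the families of $Y$ and of its stable children. The covariates in $T$ are the inputs of $f_S$. Let $A$ be the set of ancestors of $T$, and let $G_A$ be the induced DAG. Split the mutable vertices of $A$ into
$$D=\{m\in M\cap A:\ Y\to m\},\qquad N=(M\cap A)\setminus D.$$
The condition of [1, Thm. 3.3] says exactly that $D=\emptyset$.

For $U\subseteq A$, form $\mathrm{cl}(U)$ by repeatedly adding any vertex of $N$ whose parents are all present. These are the variables computable from $U$ when the mechanisms of $N$ are deterministic. A closure of this kind appears in [16].

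**Definition 3.1 (Recall Criterion).** The pair $(G,M)$ satisfies the criterion if $D=\emptyset$, or if $D$ can be listed as $d_1,\dots,d_k$ so that:

- **(R1)** $\mathrm{Fa}(d_i)\subseteq\mathrm{cl}(\mathrm{PA}(d_{i+1}))$ for all $i<k$.
- **(R2)** In the moral graph of $G_A$, every path from $Y$ to $\mathrm{PA}(N)$ meets $Z:=\mathrm{cl}(\mathrm{PA}(d_1))\setminus\{Y\}$, possibly at its endpoint.

Condition (R1) forces $d_1\to\dots\to d_k$. Only one ordering needs to be tried, so the test takes polynomial time.

### 3.2 Characterization of the Min-max Property

**Theorem 3.2 (Complete Graphical Criterion).** For every DAG $G$ and mutable set $M$, the following are equivalent:

1. $(G,M)$ satisfies the recall criterion.
2. Every finite model has $\overline V=\underline V$.
3. Every finite model has a least favorable domain.

If $\mathrm{Fa}(D\cup N)\subseteq T$, the equivalence also holds with 2 and 3 restricted to unconstrained models.

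This follows from the next two theorems, which prove more in each direction.

**Theorem 3.3 (Sufficiency).** Under the recall criterion, every model has the following properties.

(a) Every countable mixture $\bar P$ of domains satisfies $B(\bar P)\le\underline V$.

(b) For every family of domains dominated by one $\sigma$-finite measure, a single predictor has risk at most $\underline V$ on the whole family. If the variables in $D\cup N$ have countable state spaces, then $\overline V=\underline V$ and a min-max predictor exists.

(c) If the model is finite, it has a least favorable domain $e^*$, with mechanisms $\pi^*$, such that every min-max predictor satisfies, $P^{e^*}$-almost surely,
$$f^*(x)=\frac{\sum_y y\,p(y\mid x_S,do(x_M))\prod_{d\in D}\pi^*_d(x_d\mid pa(d))}{\sum_y p(y\mid x_S,do(x_M))\prod_{d\in D}\pi^*_d(x_d\mid pa(d))}.\tag{1}$$

**Proof Sketch:** By (R2), the choices of $N$ affect the prediction problem only through $Z$. Given $Z$, condition (R1) lets $D$ imitate any mixture of its mechanisms. We then make $N$ deterministic, after which each vertex of $D$ can compute $Z$ from its own parents.

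For $D=\emptyset$, formula (1) is $f_S$. In that case $f_S$, whenever it is defined by densities as in [1], is the regression of $Y$ on the covariates in $A$ in every domain. Lemma A.1 then bounds its risk by $\underline V$ without any discreteness assumption, which recovers the optimality statement of [1, Thm. 3.3].

**Theorem 3.4 (Necessity).** Suppose the recall criterion fails.

(a) Some finite model with $Y\in[0,1]$ has $\overline V>\underline V$.

(b) If no vertex of $N$ descends from a vertex of $D$, then for every $K\ge1$ some such model has $\overline V>K\underline V$.

In both parts the stable mechanisms can be strictly positive. If $\mathrm{Fa}(D\cup N)\subseteq T$, the model can also be unconstrained.

**Proof Sketch:** We build four games in which a mixture of policies hides one bit of $Y$ perfectly, while no single policy does. Every violation of the criterion lets us embed one of them in $G$. The embedding imposes local constraints, and a stable child reveals $Y$ whenever a constraint is broken.

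For instance, suppose all mutable variables are children of $Y$. Then on each graph either $\overline V=\underline V$ in all finite models, or their ratio is unbounded.

**Example 2.** Let $w_1,w_2$ be stable roots, let $n_1,n_2,d$ be mutable, and let $s$ be stable. Take
$$\mathrm{PA}(n_i)=\{w_i\},\quad \mathrm{PA}(Y)=\{w_1,w_2,n_1,n_2\},\quad \mathrm{PA}(d)=\{Y,w_1,w_2\},\quad \mathrm{PA}(s)=\{Y,d,n_1,n_2\}.$$
The condition of [1] fails. Sufficient recall fails too, since the best mechanism for each $n_i$ can depend on the other's. Our criterion holds, with $Z=\{w_1,w_2,n_1,n_2\}$. Deleting the single arrow $w_2\to d$ breaks (R2) and makes $\overline V/\underline V$ unbounded over unconstrained models.

### 3.3 Computing the Min-max Predictor

Assume the criterion holds with $D\ne\emptyset$. Delete $Z$ from the moral graph of $G_A$, and let $C$ be the component of $Y$. Put $H_i=\mathrm{PA}(d_i)\cap C$ and $H_{k+1}=C$. Lemma A.2 shows that $H_1=\{Y\}$ and $H_i\cup\{d_i\}\subseteq H_{i+1}$. Let $E_i=H_{i+1}\setminus(H_i\cup\{d_i\})$.

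In a finite model, let $s_z(c)$ be the product of those stable mechanisms of $G_A$ whose families meet $C$. It depends only on the values $(z,c)$ of $(Z,C)$. For a function $g$ of the covariates in $C$, define
$$\Psi_z(g)=\sum_y\max_{d_1}\sum_{x_{E_1}}\max_{d_2}\sum_{x_{E_2}}\cdots\max_{d_k}\sum_{x_{E_k}}s_z(c)\,\bigl(y-g(x_{C\setminus Y})\bigr)^2,$$
where each maximum runs over the corresponding range.

**Proposition 3.5 (Convex Programs).** Each $\Psi_z$ is convex and has a minimizer $g_z$. For any choice of minimizers, $f^*(x)=g_z(x_{C\setminus Y})$ is min-max optimal among all predictors.

On these graphs, the proposition replaces both the subset search and the policy search of [1, Thm. 3.5]. Its worst-case risk is never larger, and by Example 1 it can be smaller by any factor. No optimization over the mechanisms of $N$ is needed.

## 4 Conclusion and Discussion

The recall criterion identifies the graphs on which, in every finite model, knowing the test domain cannot improve the worst-case risk. The condition of [1] is its case $D=\emptyset$. In the other cases the optimum is the reweighted predictor (1).

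**Limitations and Future Directions.** We work at the population level with a known graph, and the programs in Prop. 3.5 grow with the number of configurations of $Z\cup C$.

For unconstrained models on graphs with $\mathrm{Fa}(D\cup N)\not\subseteq T$, the criterion is sufficient but not always necessary, and we do not give an exact one. To see this, take the complete DAG ordered $Y,u,v,s$, with $u,v$ mutable, and add a stable root whose only child is $u$. Then (R1) fails. In an unconstrained finite model, however, the root can be averaged into the mechanism of $u$, so Thm. 3.3 for the smaller graph gives $\overline V=\underline V$.

## A Appendix for Sec. 3.1: Causal Framework and the Recall Criterion

**Lemma A.1 (Pruning).** Let $B_A$ be the Bayes risk using only the covariates in $A$. Given $e$, obtain $e'$ by setting each mutable $m\notin A$ to $0_m$. Then $B(P^{e'})=B_A(P^e)$. Hence $\underline V=\sup_eB_A(P^e)$.

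*Proof.* The set $A$ is ancestral, so its law is unchanged. No stable vertex outside $A$ is a child of $Y$. Under $e'$, the vertices outside $A$ are therefore generated from the covariates in $A$ and independent noise, and carry no further information about $Y$. The last claim follows because $B\le B_A$. ∎

**Lemma A.2 (Structure).** Suppose the criterion holds and $D\neq\emptyset$. Then:

1. $Z\subseteq\mathrm{cl}(\mathrm{PA}(d_i))$ for all $i$, and $Z$ contains no descendant of $D$.
2. Every family of $G_A$ that meets $C$ lies in $C\cup Z$, and $\mathrm{Fa}(N)\cap C=\emptyset$.
3. $D\subseteq C$, $H_1=\{Y\}$, and $H_i\cup\{d_i\}\subseteq H_{i+1}$ for $i\le k$.

*Proof.* (1) By (R1), the sets $\mathrm{cl}(\mathrm{PA}(d_i))$ increase with $i$. Closure adds only vertices of $N$, so $d_i\to d_{i+1}$. No parent of $d_1$ descends from $d_1$, and by induction neither does any vertex added by the closure.

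(2) Families are cliques of the moral graph, which gives the first claim. Suppose $\mathrm{Fa}(n)$ meets $C$ for some $n\in N$. By (R2), no parent of $n$ is in $C$, so $\mathrm{PA}(n)\subseteq Z$. Then $n\in Z$ as well, a contradiction.

(3) Each $d_i$ is adjacent to $Y$ and lies outside $Z$, so it lies in $C$. The definition of $Z$ gives $H_1=\{Y\}$. For $i<k$, the set $H_i\cup\{d_i\}$ lies in $\mathrm{cl}(\mathrm{PA}(d_{i+1}))$ and misses $N$ by (2). It therefore lies in $\mathrm{PA}(d_{i+1})$. ∎

## B Appendix for Sec. 3.2: Characterization of the Min-max Property

### B.1 Proof for Thm. 3.3: Sufficiency

We use three standard facts.

- For a law generated by kernels on a DAG, separation in the moral graph implies conditional independence [18].
- On standard Borel spaces, every kernel is a measurable function of its input and a uniform seed. A kernel that is absolutely continuous with respect to another has a jointly measurable density [19].
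- A dominated family of probability laws is dominated by a countable mixture of its members [20].

By Lemma A.1 we may assume $G=G_A$.

**Part (a).** Let $\bar P=\sum_j\lambda_jP^j$, where $\lambda_j>0$ and $P^j$ has mechanisms $\pi^j_m$. Let $Q$ be the domain with mechanisms $\nu_m=\sum_j\lambda_j\pi_m^j$. Choose finite densities $r^j_m=d\pi_m^j/d\nu_m$, each a function of $\mathrm{Fa}(m)$. Then
$$\frac{dP^j}{dQ}=\alpha_j\beta_j,\qquad \alpha_j=\prod_{n\in N}r_n^j,\qquad\beta_j=\prod_{d\in D}r_d^j,$$
and $\alpha_j$ does not involve $y$.

If $D=\emptyset$, then $\mathbb E_Q[Y\mid X]$ is the regression function of every $P^j$. Hence $B(\bar P)\le\sum_j\lambda_jB(P^j)\le\underline V$.

Now let $D\neq\emptyset$, and put $O=A\setminus(C\cup Z)$. By Lemma A.2, $\alpha_j$ is a function of $(Z,O)$ and $\beta_j$ is a function of $(Z,C)$. Under $Q$ we have $C\perp O\mid Z$.

*Step 1: averaging given $Z$.* Define
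$$a_j(z)=\mathbb E_Q[\alpha_j\mid z],\qquad w_j(z)=\frac{\lambda_ja_j(z)}{\sum_l\lambda_la_l(z)},\qquad\bar\beta=\sum_jw_j\beta_j.$$
The denominator has mean one. Where it is zero or infinite, set $w_j=\lambda_j$. For every function $\psi\ge0$ of $(Z,C)$, conditional independence gives
$$\mathbb E_{\bar P}\psi=\sum_j\lambda_j\mathbb E_Q[a_j\beta_j\psi]=\sum_j\lambda_j\mathbb E_Q[a_j\bar\beta\psi]=\sum_j\lambda_j\mathbb E_Q[\alpha_j\bar\beta\psi].\tag{2}$$

*Step 2: Kuhn's construction.* Put
$$\Lambda_0=1,\qquad \Lambda_i=\sum_jw_j(z)\prod_{l\le i}r^j_{d_l}.$$
By Lemma A.2, $\Lambda_{i-1}$ is a function of $(Z,H_i)$, and $\Lambda_i$ is a function of $(Z,H_i,d_i)$. Integrating $\Lambda_i$ against $\nu_{d_i}$ gives $\Lambda_{i-1}$. Hence
$$\bar\pi_i=(\Lambda_i/\Lambda_{i-1})\,\nu_{d_i}\tag{3}$$
is a kernel for $d_i$ given $(Z,H_i)$ that respects the range of $d_i$. Where $\Lambda_{i-1}\in\{0,\infty\}$, we use $\nu_{d_i}$ instead.

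Adding all arrows from $Z$ to $D$ leaves the graph acyclic, by Lemma A.2(1). By induction each $\Lambda_i$ is $Q$-almost surely finite, and $\Lambda_{i-1}=0$ implies $\Lambda_i=0$. So the densities in (3) telescope to $\Lambda_k=\bar\beta$. Therefore $Q^j:=\alpha_j\bar\beta\,Q$ is the law on the enlarged graph with mechanisms $\pi_n^j$ on $N$ and $\bar\pi_i$ on $D$.

*Step 3: removing the added arrows.* Fix $j$. Generate each $n\in N$ as $J_n(pa(n),U_n)$ with independent uniform seeds $U_n$, replacing any value outside the range by $0_n$.

Given $U=u$, the vertices of $N$ are functions of their parents. By Lemma A.2(1), the coordinates of $Z$ missing from $\mathrm{PA}(d_i)$ are then measurable functions of $\mathrm{PA}(d_i)$. Substituting these functions into $\bar\pi_i$ shows that the conditional law given $U=u$ is a domain $P^{e(u)}$ of the original model. In particular, $Y$ is square integrable under $Q^j$.

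No seed shares a family with $Y$, because no vertex of $N$ is a child of $Y$. Thus $Y\perp U\mid X$, and
$$B(Q^j)=\mathbb E\,\mathrm{Var}(Y\mid X,U)=\int B(P^{e(u)})\,du\le\underline V.\tag{4}$$

*Step 4: a common predictor.* Let $\bar f=\mathbb E_Q[Y\bar\beta\mid X]/\mathbb E_Q[\bar\beta\mid X]$, set to zero where undefined. Since $C\perp O\mid Z$, it can be chosen to depend only on the covariates in $Z\cup C$. Since $\alpha_j$ is a function of $X$, Bayes' rule shows that $\bar f$ is the regression function of every $Q^j$. Applying (2) to $\psi=(Y-\bar f)^2$ and then using (4) gives
$$B(\bar P)\le L(\bar P,\bar f)=\sum_j\lambda_jB(Q^j)\le\underline V.$$

**Part (b).** Let $P_1,\dots,P_l$ be countable mixtures of domains, and let $v=\inf_f\max_iL(P_i,f)$ over bounded $f$. The vectors that dominate some risk vector $(L(P_i,f))_i$ form a convex set disjoint from $(-\infty,v)^l$. Separation gives probability weights $\lambda_i$ with $\sum_i\lambda_iL(P_i,f)\ge v$ for all bounded $f$. Bounded functions are dense in $L^2$, so part (a) yields
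$$v\le B\Bigl(\sum_i\lambda_iP_i\Bigr)\le\underline V.\tag{5}$$

Now let $\mu$ be a countable mixture of members of the given family that dominates it. For $P$ in the family and $\varepsilon>0$, consider
$$\{f\in L^2(\mu_X):\ L(\mu,f)\le\underline V+1,\ \ L(P,f)\le\underline V+\varepsilon\}.$$
These sets are bounded and convex, and they are closed by Fatou's lemma. Hence they are weakly compact. By (5), any finitely many of them intersect, so they all have a common point. This point is the required predictor.

If the mutable state spaces are countable, a domain that gives positive probability to every value in every range dominates all domains. This proves the second claim.

**Part (c).** In a finite model, $B(P^e)$ is an infimum of continuous functions of $e$ on a compact set. It therefore has a maximizer $e^*$, which is least favorable by (b). On the original graph we take the mutable vertices outside $A$ to be constant, as in Lemma A.1.

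Every min-max predictor satisfies $L(P^{e^*},f^*)\le\overline V=B(P^{e^*})$, so it is a version of $\mathbb E_{P^{e^*}}[Y\mid X]$. The only mutable factors that involve $y$ are those of $D$, and Bayes' rule gives (1). ∎

### B.2 Proof for Thm. 3.4: Necessity

Since the criterion fails, $D\ne\emptyset$. So $Y$ has a stable child, and every vertex of $A$ has a directed path to one. We give each vertex outside $A$ a single state.

#### Step 1: From weighted schemes to models

A *scheme* on $G_A$ consists of the following data.

- Each vertex has a finite set of *regular* values. Those of $Y$ are called *labels*, and each label belongs to *side* 0 or side 1.
- Each stable vertex has a nonnegative *factor*, which is a function of the regular values of its family.
- Each mutable vertex has, for each regular parent configuration, a possibly empty set of *permitted* regular values.

A *policy* assigns to each mutable vertex a subprobability kernel on its permitted values. Its weight $W(y,x)$ is the product of all factors and kernels. A mixture of policies has the averaged weight.

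Let $W_\sigma(x)$ be the sum of $W(y,x)$ over the labels of side $\sigma$, and put
$$b(W)=\sum_x\frac{W_0(x)W_1(x)}{W_0(x)+W_1(x)},\qquad 0/0:=0.$$
The function $b$ is continuous and nondecreasing in $W$, and
$$b(W)\le\tfrac12\sum_x\sqrt{W_0(x)W_1(x)}\le\tfrac14\sum_x\bigl(W_0(x)+W_1(x)\bigr).\tag{6}$$
The two ends of (6) are equal exactly when $W_0=W_1$.

**Lemma B.1.** Suppose a finite mixture of policies has $b=1/2$, while every policy has $b\le b_{\max}$. Then there is $c_0>0$ such that, for every $\varepsilon>0$, some finite model with $Y\in[0,1]$ has
$$\overline V\ge c_0/2-2\varepsilon,\qquad\underline V\le c_0b_{\max}+2\varepsilon.$$

*Proof.* Multiply each factor by a positive constant so that its sum over the vertex's own values is always at most one. Let $c_0$ be the product of these constants.

Add an *alarm* value $\bot$ to every vertex. A stable child of $Y$ instead gets alarm values $(\bot,y)$, and its alarm always records the true value of $Y$. Define the model as follows.

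- A stable vertex with regular parents takes regular values according to its scaled factor, and raises the alarm with the remaining probability.
- A mutable vertex with regular parents has as its range the permitted values together with $\bot$.
- Any vertex with an alarmed parent must raise the alarm.

Every alarm reaches a stable child, which reveals $Y$. Configurations without an alarm have probability $c_0W$, and the domains induce exactly the policies. Assign $Y=\bot$ to side 0. Then the Bayes risk for predicting the side of $Y$ is $c_0b(W)$, in any domain or mixture.

Finally, code the values of $Y$ by distinct numbers in $[0,1]$ within $\varepsilon$ of their sides. This changes the loss of any $[0,1]$-valued predictor by at most $2\varepsilon$. The lemma follows, since $\overline V$ is at least the Bayes risk of every mixture. ∎

#### Step 2: Four games

Write $[r]$ for the integers modulo $r$. We use the same letter for a vertex and its value. In Games I–III, side 0 has a single label $*$, which has factor 1 and under which all actions are permitted.

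Game I is a coordination example of the kind used in [15]. Game III borrows the shared random index from random access codes [17].

**Game I.** Players $u,v\in[r]$ see only the label. Side 1 has labels $a\in[r]$ with factor $1/r$, and label $a$ permits only $u=v=a$.

Consider the mixture that draws $a'$ uniformly and plays under $*$ as it would under $a'$. It makes $W_0=W_1$ a probability law, so $b=1/2$.

A single policy has $W_0=\pi(u)\rho(v)$ and $W_1\le r^{-1}\mathbf 1[u=v]$. By (6) and Cauchy–Schwarz, $b\le\frac12r^{-1/2}$.

**Game II.** A stable variable $\xi$ is uniform on $[r]$. Player $u$ sees the label and $\xi$, and player $v$ sees the label and $u$. The labels are as in Game I, but label $a$ now permits only $u=\xi+a$ and $v=a$.

Again, playing under $*$ as under a uniform $a'$ gives $b=1/2$.

A single policy has $W_0=r^{-1}\pi(u\mid\xi)\rho(v\mid u)$ and $W_1\le r^{-2}\mathbf 1[v=u-\xi]$. By (6) and Cauchy–Schwarz,
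$$b\le\tfrac12r^{-3/2}\sum_{\xi,u}\sqrt{\pi(u\mid\xi)\rho(u-\xi\mid u)}\le\tfrac12r^{-1/2}.$$

**Game III$_\eta$, for $\eta\in\{0,1\}$.** A stable variable $\xi=(\xi_i)_{i\in[r]}$ has the uniform law $p$ on $[r]^r$. Player $n\in[r]$ sees only $\xi$. Player $d\in[r]^2$ sees the label but not $\xi$. It sees $n$ if $\eta=0$, and may or may not see $n$ if $\eta=1$. Side 1 has labels $(i,j)$ with factor $r^{-1}\mathbf 1[j=\xi_i-\eta n]$, and label $(i,j)$ permits only $d=(i,j)$.

The mixture draws $(i,\kappa)$ uniformly from $[r]^2$ and sets $n=\xi_i-\kappa$. Under $*$ it plays $d=(i,\kappa+(1-\eta)n)$, and on side 1 it follows the label. On both sides this gives
$$W_\sigma(\xi,n,(i,j))=p(\xi)\,r^{-2}\,\mathbf 1[j=\xi_i-\eta n],$$
so $b=1/2$.

A single policy has
$$W_0=p(\xi)\pi(n\mid\xi)\rho(i,j\mid n),\qquad W_1\le p(\xi)\pi(n\mid\xi)\,r^{-1}\mathbf 1[j=\xi_i-\eta n].$$
By (6), $b\le\frac12\mathbb E_\xi\max_nR_n$, where
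$$R_n=r^{-1/2}\sum_i\sqrt{\rho(i,\xi_i-\eta n\mid n)}.$$
For fixed $n$ the summands are independent, and
$$\mathbb ER_n=r^{-3/2}\sum_{i,j}\sqrt{\rho(i,j\mid n)}\le r^{-1/2},\qquad\mathrm{Var}R_n\le r^{-2}\sum_{i,j}\rho(i,j\mid n)\le r^{-2}.$$
Hence $\mathbb E\max_nR_n\le r^{-1/2}+(\sum_n\mathrm{Var}R_n)^{1/2}\le2r^{-1/2}$, and $b\le r^{-1/2}$.

**Game IV.** Player $d\in[3]$ sees the label. Player $n=(n',n'')\in[2]\times[3]$ sees only $d$. All actions are permitted. Side 0 has labels $a\in[2]$ with factor $\frac12\mathbf 1[n'=a]$. Side 1 has labels $a\in[3]$ with factor $\frac13\mathbf 1[n''=a]$.

The mixture draws uniformly a map $h:[3]\to[2]\times[3]$ whose two coordinates are both surjective. It sets $n=h(d)$, and chooses $d$ uniformly among the values whose image matches the label. Each $W_\sigma$ has mass one and is invariant under separate permutations of the values of $d$, $n'$ and $n''$. Both are therefore uniform, and $b=1/2$.

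Under a single policy each side has mass at most one. By (6), $b=1/2$ would require $W_0=W_1$ with mass one. Mass one on side 0 means that every value of $d$ used there determines $n'$. Mass one on side 1 means that every value used there determines $n''$. Both sides use the same values of $d$, so the common law of $n$ has at most three atoms.

Since $n''$ is uniform on three values, each atom has mass $1/3$. This contradicts the uniformity of $n'$ on two values. By compactness, $b_{\max}<1/2$.

#### Step 3: Embedding a game in $G$

The regular value of a covariate will be a tuple of *registers*. A covariate without registers has one regular value. Unspecified factors equal 1, and unspecified permitted sets are full. The label factor of a game may be placed at $Y$ or at a stable child of $Y$, provided its arguments occur in that vertex's family.

A vertex can *copy* a register of a parent. A stable vertex does so through an indicator factor, and a mutable vertex through its permitted set. Likewise, a vertex can *test* that two registers in its family agree, using an indicator factor or a permitted set that is empty on disagreement.

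In each construction below, all registers are functions of $\xi$ and the players' actions on configurations of nonzero weight. Each mutable vertex other than the two players has at most one permitted value. Since $b$ is nondecreasing, we may assume it gives that value mass one. The scheme then has the values of $b$ computed for the game, provided each player sees exactly what the game allows.

We also use *tracing back*. If $U=\mathrm{cl}(U)$ and $p\in A\setminus U$, there is a directed path $\xi\to\dots\to p$ outside $U$, possibly of length zero, with $\xi\notin N$ and all its other vertices in $N$. This holds because each vertex of $N\setminus U$ has a parent outside $U$.

**Case 1: two vertices $u,v\in D$ are not adjacent.** Use Game I directly.

In the remaining cases the vertices of $D$ are pairwise adjacent, and we list them in topological order.

**Case 2: (R1) fails for $u=d_i$ and $v=d_{i+1}$.** Some parent of $u$ lies outside $\mathrm{cl}(\mathrm{PA}(v))$. Trace it back to $\xi$. The response and all ancestors of $u$ in $D$ are parents of $v$, so $\xi$ is a stable covariate. Copy $\xi$ along the path, none of whose vertices is a parent of $v$. This is Game II.

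Now assume that (R1) holds and (R2) fails. Let $d=d_1$, and let $\Delta\supseteq D$ be its set of descendants.

**Case 3: some $n\in N$ lies in $\Delta$.** Take a directed path from $d$ through $n$ to a stable child $s$ of $Y$. Copy the action of $d$ up to the predecessor of $n$, and the action of $n$ up to the predecessor of $s$. Place the label factor at $s$. This is Game IV.

**Case 4: $N\cap\Delta=\emptyset$.** Then $F:=\mathrm{Fa}(N)$ is disjoint from $\Delta\cup\{Y\}$. Since (R2) fails, the moral graph has a path $p_0,\dots,p_l$ that avoids $Z$, with $p_0$ its only vertex in $\Delta\cup\{Y\}$ and $p_l$ its only vertex in $F$. Its interior vertices are stable covariates.

We first show how to *wire* the registers of $p_l$ to the label factor, without adding a register to any vertex of $\mathrm{PA}(d)\cup F$.

Give $p_1,\dots,p_{l-1}$ registers of the same type as those of $p_l$. For $1\le i<l$, test the agreement of $p_i$ and $p_{i+1}$ at a vertex whose family contains both. This vertex is neither $d$ nor in $N$, because $p_i\notin\mathrm{Fa}(d)\cup F$.

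Next choose $c$ with $p_0,p_1\in\mathrm{Fa}(c)$. If $c$ is $Y$ or a stable child of $Y$, place the label factor there. Otherwise $c\in\Delta$ and $p_1$ is a parent of $c$, so $c\neq d$. In that case, copy the registers from $p_1$ through $c$ along a directed path to a stable child of $Y$, and place the label factor at that child. All these copies lie in $\Delta\setminus\{d\}$. This completes the wire.

*(a) Suppose $n:=p_l\in N$.* Trace $n$ back to $\xi$ outside $\mathrm{cl}(\mathrm{PA}(d))$. Since $\xi\in F\setminus N$, it is a stable covariate. Copy $\xi$ along this path, let $n$ hold both $\xi$ and its own action, and wire this pair to the label factor. Player $n$ sees only $\xi$, and player $d$ sees only the label. This is Game III$_1$.

*(b) Suppose $\xi:=p_l\notin N$.* Then $\xi$ is a stable covariate outside $\mathrm{PA}(d)$, and it has a child $n\in N$. Follow a directed path from $n$ towards a stable child of $Y$. Stop at the first vertex $q$, possibly $n$ itself, that is a parent of $d$, of $Y$, or of a stable child of $Y$. The segment from $n$ to $q$ contains neither $d$ nor $Y$.

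- If $q\in\mathrm{PA}(d)$, copy only the action of $n$ along the segment, and wire $\xi$ to the label factor. Use separate registers where the two routes intersect. Player $d$ sees only the label and $n$. This is Game III$_0$.
- If $q\notin\mathrm{PA}(d)$, the segment contains no parent of $d$. Let $n$ hold both $\xi$ and its action, and copy this pair to $q$. Place the label factor at a child of $q$ that is $Y$ or a stable child of $Y$. This is Game III$_1$.

In both alternatives, $\xi$ is the only register held by a parent of $n$.

Every case thus yields $b_{\max}<1/2$. Every case except Case 3 yields $b_{\max}\le r^{-1/2}$ for arbitrary $r$. Choosing first $r$ and then $\varepsilon$ in Lemma B.1 proves (a) and (b).

#### Step 4: Unconstrained models

Assume $\mathrm{Fa}(D\cup N)\subseteq T$. We claim that one of the following patterns occurs, where $u,v,d\in D$, $n\in N$, and $\xi$ is a stable covariate.

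- (I) $u$ and $v$ are distinct and not adjacent.
- (II) $\xi\to u\to v$, with $\xi\notin\mathrm{PA}(v)$.
- (III) $\xi\to n$, with $\xi\notin\mathrm{PA}(d)$ and $d\notin\mathrm{PA}(n)$.
- (IV) $d\to n$.

Suppose (I) and (IV) do not occur. If (R1) fails, the path of Case 2 gives (II) when it has length zero, and gives (III) with $d=v$ otherwise. If (R2) fails, some vertex of $\mathrm{PA}(N)$ lies outside $\mathrm{cl}(\mathrm{PA}(d_1))$. Tracing it back gives a parent $\xi$ of a vertex of $N$ with $\xi\notin N\cup D\cup\{Y\}$. This is (III) with $d=d_1$.

Use the game with the same number, taking $\eta=1$ in Game III. Only the two or three vertices of the pattern carry registers. Each of them lies in the family of $Y$ or of a stable child of $Y$. Game IV permits all actions and its label factor involves only $n$, so it needs no change.

In Games I–III, permit all actions and change side 1 as follows. For a configuration $x'$ of the pattern, let $\omega(x')$ be the factor of the unique old side-1 label that permits its actions, or zero if there is none. Use the configurations $x'$ as the new side-1 labels, with factor $\omega(x')$ at $Y$.

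For each vertex $t$ of the pattern, choose a family of $Y$ or of a stable child that contains $t$. On side 1, multiply that family's factor by $\mathbf 1[x_t=x'_t]$.

The weight $W_0$ is unchanged. The weight $W_1$ obeys the same upper bounds as in Step 2, with equality when the players in $D$ follow the label. All estimates of Step 2 therefore remain valid.

Now only $Y$ and its stable children have unnormalized factors. In Lemma B.1, scale only those factors and give alarms only to those vertices. The other stable vertices ignore their parents, and the mutable vertices have full ranges. Every alarm still reveals $Y$. The domains induce the policies whose kernels have mass one, and these include the policies used in our mixtures. So the conclusion of Lemma B.1 holds with an unconstrained model.

Finally, in any of the models constructed, mix each stable mechanism with a small multiple of the uniform one. This moves all $P^e$ uniformly little in total variation. Since $Y\in[0,1]$, the strict inequalities persist, and the stable mechanisms become strictly positive. ∎

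## C Appendix for Sec. 3.3: Computing the Min-max Predictor

### C.1 Proof for Prop. 3.5: Convex Programs

By Lemma A.1 we may assume $G=G_A$. The function $\Psi_z$ is built from convex functions by sums and maxima, so it is convex. Clipping $g$ to the interval spanned by the values of $Y$ does not increase it, so a minimizer exists. Let $\phi(z)$ be the minimum.

Fix $z$. For kernels $\tau=(\tau_i(d_i\mid h_i))_i$ that respect the ranges, put
$$\ell_z(\tau,g)=\sum_cs_z(c)\prod_i\tau_i(d_i\mid h_i)\,\bigl(y-g(x_{C\setminus Y})\bigr)^2.$$
The sets $H_i$ are nested as in Lemma A.2(3), so backward induction gives $\Psi_z(g)=\max_\tau\ell_z(\tau,g)$.

The products $\prod_i\tau_i$ form a compact set, which is convex by the telescoping construction (3). The function $\ell_z$ is continuous, linear in this product, and convex in $g$. The minimax theorem for continuous convex–concave functions on compact convex sets [21] therefore gives $\tau_z$ with $\min_g\ell_z(\tau_z,g)=\phi(z)$.

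For a domain $e$, multiply the mechanisms whose families miss $C$, and sum over $O=A\setminus(C\cup Z)$. Call the result $\gamma_e(z)$. By Lemma A.2, it depends on $e$ only through the mechanisms of $N$, and
$$L(P^e,f^*)=\sum_z\gamma_e(z)\,\ell_z(\pi^e_D,g_z)\le\sum_z\gamma_e(z)\phi(z).$$
The right side is affine in each mechanism of $N$ separately, so some deterministic choice $J$ maximizes it.

Under $J$, every $d_i$ can compute $z$ from its parents. Using $J$ on $N$ and $\tau_z$ on $D$ therefore defines a domain. Its Bayes risk is $\sum_z\gamma_J(z)\phi(z)$, because the factors that involve $O$ do not involve $C$. Hence $\sup_eL(P^e,f^*)\le\underline V\le\overline V$. ∎
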